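# Polynomial-Time Weak Supervision without Condition Numbers: Near-Optimal Uncertainty Sets for Binary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax methods for programmatic weak supervision obtain confidence intervals and predictions from the labelings consistent with $d$ expectations, such as the accuracies of labeling functions (LFs). When the expectations are estimated, existing guarantees involve a condition number, and the intervals can be vacuous even if the exact expectations determine every label. This paper presents a polynomial-time method that removes this dependence for binary labels and arbitrary LFs. From $\widetilde O(d/\varepsilon^2)$ uniformly sampled labels, it builds a polytope of labelings. With high probability, the polytope contains the actual labels, and each of its points is within average distance $\varepsilon$ of a probabilistic labeling with exactly the right expectations. Linear programming then gives intervals that are valid and near-optimal for all groups of instances at once. The number of labels depends neither on the dataset size nor on the conditioning. It is optimal up to logarithmic factors, even among methods with unlimited computation. We also show that, for conditionally independent LFs with bounded log-likelihood ratios, the expected ambiguity left by exact confusion counts is at most a constant multiple of the Bayes error.

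## I. Introduction

Programmatic weak supervision replaces manual annotation with the guesses of inexpensive labeling functions (LFs) [1], [2]. These guesses are often combined under a model of conditional independence [3], which real LFs need not satisfy. Minimax methods avoid such models by considering every labeling that agrees with the estimated behavior of the LFs [4]–[6].

Álvarez, Mazuelas, An, and Dasgupta [1] showed that the resulting uncertainty set gives confidence intervals for the label probabilities of all groups of instances simultaneously. Their benchmark is the optimal uncertainty set, defined by the exact expectations of a feature mapping with $d$ components. They bound the gap to that benchmark by the estimation error times the norm of a dual solution [1, Theorem 2]. The guarantees for predictions in [1] and [6] have the same form.

That norm is a condition number, and it can be arbitrarily large. A small error in the expectations can leave a predictor exponentially farther, as a function of $d$, from every predictor with exact expectations [7]. Related obstacles prevent uniform estimation of the value of a linear program [8]. It is therefore unclear whether a practical method can approach the benchmark with few labels.

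Existing tools do not settle this question. One could constrain all thresholded combinations of the features, which form a class of VC dimension $O(d)$ at every scale. However, finding a violated constraint then amounts to agnostic learning of halfspaces, which is believed to be intractable [9], [10]. Sampling methods for the hinge and logistic losses are efficient, but their guarantees involve another condition number [11], [12]. Methods for adaptive data analysis answer only a bounded number of queries [13]–[15].

This paper shows that, for binary labels, the benchmark can be approached in polynomial time with nearly the least possible number of labels. The uncertainty set keeps the form used in [1], but its feature mapping is learned. The contributions are the following.

- We construct in polynomial time a valid uncertainty set whose labelings are all close to the optimal set. With $k$ labels, the excess over the optimal interval is $\widetilde O(\sqrt{d/(k\beta)})$ for all groups that contain a fraction $\beta$ of the dataset. The bound improves where the LFs are informative.
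- We show that the corresponding minimax predictions are close to predictions with exact expectations and nearly attain the optimal minimax risk.
- We prove that the rate is optimal up to logarithmic factors, and that no confidence region for the original expectations can attain it.
- We bound the price of not assuming conditional independence when that assumption holds and the log-likelihood ratios are bounded.

Several ingredients have precedents. Exchangeability of dual variables is used in conformal prediction [16] and is related to leave-one-out bounds for support vectors [17]. We combine it with bagging [18] to obtain an exact identity on the whole dataset. The shrinking of high-leverage vectors follows [19], and Appendix A follows the $\ell_1$ embedding arguments of [20], [21]. Treating a well-conditioned part of the data and then repeating on the rest goes back to [22]. Estimation through residuals is standard [23], and injections similar to that in Appendix C appear in [24].

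Section II states the main result. Sections III and IV give the two steps of the method, and Section V combines them. Section VI contains the lower bounds and the comparison with independent LFs.

*Notation:* $\mathbb E_n$ is the average over $i\in[n]=\{1,\dots,n\}$, and $\mathbb I$ is the indicator function. For $u\in\mathbb R^n$ and $\mathcal I\subseteq[n]$, we write $\|u\|_{\mathcal I}=\frac1n\sum_{i\in\mathcal I}|u_i|$. The symbol $\preceq$ denotes the componentwise order for vectors and the semidefinite order for matrices. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## II. Uncertainty sets that approach the optimal set

This section gives the setting, the main theorem, and the structure of the method.

### A. Problem formulation

The dataset has $n$ instances with known LF outputs $\Lambda_i$ and fixed unknown labels $y_i\in\{0,1\}$. We observe the labels of $k$ instances drawn independently and uniformly from $[n]$. A labeling is a vector $p\in[0,1]^n$, where $p_i$ is the probability of label 1.

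A feature mapping $\Psi$, an estimate $\widehat\tau$, and a vector $\lambda\succeq0$ define the uncertainty set of [1],

$$\mathcal U=\Big\{p\in[0,1]^n:\ \big|\mathbb E_n[p\,\Psi(\Lambda,1)+(1-p)\Psi(\Lambda,0)]-\widehat\tau\big|\preceq\lambda\Big\}.\tag{1}$$

The confidence interval $[\underline p_{\mathcal I},\overline p_{\mathcal I}]$ of a nonempty group $\mathcal I$ is the range of $\frac1{|\mathcal I|}\sum_{i\in\mathcal I}p_i$ over $\mathcal U$. Its target is the actual probability $p^*_{\mathcal I}=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}y_i$.

Let $\Phi(\Lambda,y)\in\mathbb Q^d$ be the feature mapping chosen by the user, for instance the errors or Brier scores of the LFs. Put $\phi_i=\Phi(\Lambda_i,1)-\Phi(\Lambda_i,0)$. Exact knowledge of the expectation of $\Phi$ gives the optimal uncertainty set

$$\mathcal U^*=\{q\in[0,1]^n:\ \mathbb E_n[(q-y)\phi]=0\}$$

and the optimal intervals $[\underline p^*_{\mathcal I},\overline p^*_{\mathcal I}]$. We measure the ambiguity that this knowledge leaves in a group by

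$$V_{\mathcal I}=\max_{q\in\mathcal U^*}\|q-y\|_{\mathcal I}\ \le\ |\mathcal I|/n.$$

### B. Main result

**Theorem 1.** Let the labels be binary, let $\Phi$ be any rational feature mapping with $d$ components, and let $k\ge2$ and $0<\delta<1/2$. Define

$$\gamma=\frac{d\,\log k\,\log(k/\delta)}{k}.$$

There is a randomized algorithm that uses $k$ sampled labels and outputs a set $\mathcal U$ as in (1), where $\Psi$ has at most $k$ components. Its running time is polynomial in $k$ and the bit length of the input. With probability at least $1-\delta$, the following hold.

**(a)** The actual labels belong to $\mathcal U$.

**(b)** For every $p\in\mathcal U$ there is $q\in\mathcal U^*$ such that, for all groups $\mathcal I$,

$$\|p-q\|_{\mathcal I}\ \le\ \varepsilon_{\mathcal I}:=C\big(\sqrt{\gamma V_{\mathcal I}}+\gamma\big).$$

*Proof.* See Sections III–V. ∎

Let $R(\mathcal U)$ be the minimax log-loss risk of [1], and let $H$ be the binary entropy.

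**Corollary 2.** On the event of Theorem 1, every nonempty group satisfies

$$p^*_{\mathcal I}\in[\underline p_{\mathcal I},\overline p_{\mathcal I}]\subseteq\Big[\underline p^*_{\mathcal I}-\frac n{|\mathcal I|}\varepsilon_{\mathcal I},\ \overline p^*_{\mathcal I}+\frac n{|\mathcal I|}\varepsilon_{\mathcal I}\Big].\tag{2}$$

The minimax prediction for $\mathcal U$ is within average distance $\varepsilon_{[n]}$ of $\mathcal U^*$. Its actual log-loss is at most

$$R(\mathcal U)\le R(\mathcal U^*)+H\big(\min\{\varepsilon_{[n]},1/2\}\big).$$

*Proof.* For (2), use (a) and apply (b) to the labelings that attain the endpoints.

The minimax prediction maximizes $\mathbb E_nH(p)$ over $\mathcal U$, and the maximum equals $R(\mathcal U)$; see [6, Theorem 1] and the proof of [1, Theorem 4]. Hence (b) applies to it, and (a) bounds its actual loss by $R(\mathcal U)$. The last inequality follows from $|H(s)-H(t)|\le H(|s-t|)$ and Jensen's inequality. ∎

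Each interval in (2) requires two linear programs. Both validity and tightness hold for groups chosen after inspecting the sample or other intervals. If the exact expectations determine the labels in a group, then $V_{\mathcal I}=0$ and $\varepsilon_{\mathcal I}=\widetilde O(d/k)$. In the terminology of [7], every point of $\mathcal U$ has distance to multiaccuracy at most $\varepsilon_{[n]}$.

### C. Structure of the method

Rescaling does not change $\mathcal U^*$, so we assume that $\phi_i\in\mathbb Z^d$ and $\|\phi_i\|_\infty\le K$, with $K\ge1$. Set

$$\ell=\lceil\log_2(32k/\delta)\rceil,\qquad N=\Big\lfloor\frac{k}{6\lceil\log_2k\rceil}\Big\rfloor,\qquad\omega=(nk)^{-2}(dK)^{-d}.$$

If $N<2^{17}d\ell$, then $\gamma\ge c$, and Theorem 1 holds with no constraints and $q=y$. Otherwise, let $A\ge1$ be the largest integer with $2^{16+A}d\ell\le N$, and put $\eta_a=2^{-a}$. Then

$$A\le\log_2k,\qquad d\ell/N\le C\gamma,\qquad\eta_A\le C\gamma.\tag{3}$$

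The method runs stages $a=0,\dots,A-1$, each with fresh labels. Stage $a$ receives a set $\mathcal X_a$ of instances and binary guesses $g_a$ that make at most $\eta_an$ errors on it. Initially, $\mathcal X_0=[n]$ and $g_0=0$.

A stage first computes new guesses whose errors can mostly be reversed without changing the exact expectations. It then estimates expectations on a subset $\mathcal S_a$ of low leverage. The remaining instances go to the next stage with half the error bound.

In the next two sections we fix a stage, condition on the previous ones, and write $\mathcal X,g,\eta$ for its input.

## III. Guesses with reversible errors

This section shows how linear programs on small samples identify a labeling change that preserves the expectations on the whole dataset.

Let $w$ be a finitely supported random vector in $\mathbb Z^{d+1}$. A *bag* of size $b$ consists of independent copies $w_1,\dots,w_b$ of $w$ and independent margins $t_0,\dots,t_b$, uniform on $\{1,\dots,4^{b+1}\}$.

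Let $\mu$ be the minimizer of smallest Euclidean norm of

$$\sum_{j=1}^b(t_j-w_j^\top\mu)_+.$$

For a vector $u$, define $\mu_u$ in the same way after adding the term $(t_0-u^\top\mu)_+$. Both minimizers can be computed exactly in polynomial time by linear and convex quadratic programming [25].

The bag *rejects* $u$ if $u^\top\mu_u<t_0$. It *misses* $u$ if $u^\top\mu\le0$ and it does not reject $u$.

**Lemma 3.** There is a function $\rho$ from the support of $w$ to $[0,1]$ such that

$$\mathbb E[\rho(w)w]=0,\qquad\rho(u)\ge\mathbb P\{\text{a bag rejects }u\}.$$

In addition, a bag misses an independent copy $w_0$ of $w$ with probability at most $(d+2)/(b+1)$.

*Proof.* Consider the problem with all the pairs $(w_j,t_j)$, $0\le j\le b$. By optimality of $\mu_{w_0}$, there are $r_j\in[0,1]$ with $\sum_jr_jw_j=0$ and with $r_j=1$ whenever $w_j^\top\mu_{w_0}<t_j$. Take the vector $r$ of smallest Euclidean norm with these properties. This choice commutes with permutations of the pairs, so exchangeability gives

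$$\mathbb E[r_0w_0]=\frac1{b+1}\,\mathbb E\sum_{j=0}^br_jw_j=0.$$

The function $\rho(u)=\mathbb E[r_0\mid w_0=u]$ proves the first claim.

Suppose that $u^\top\mu_u>t_0$. The two objectives then agree near $\mu_u$. By convexity, $\mu_u$ also minimizes the objective without the added term, and the two sets of minimizers agree near $\mu_u$. A local minimizer of the norm on a convex set is global, so $\mu=\mu_u$ and $u^\top\mu>0$. A miss therefore requires $u^\top\mu_u=t_0$.

Any $d+2$ of the vectors $w_j$ satisfy a nontrivial linear relation. If all of them have $w_j^\top\mu_{w_0}=t_j$, their margins satisfy the same relation. For a fixed set of indices this has probability at most $4^{-(b+1)}$. By a union bound, more than $d+1$ equalities occur with probability at most $2^{-(b+1)}\le1/(b+1)$. The expected number of equalities is thus at most $d+2$, and exchangeability proves the second claim. ∎

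**First step of a stage.** For an instance $i$ and a candidate label $s$, define

$$w_i(s)=\mathbb I\{i\in\mathcal X\}\,(2s-1)\,(\phi_i,\ 2g_i-1)\in\mathbb Z^{d+1}.$$

Draw $B=128\ell$ independent bags of size $b=512(d+2)/\eta$ from the distribution of $w_i(y_i)$, with $i$ uniform on $[n]$. A bag guesses 1 at $i$ if $w_i(1)^\top\mu>0$, and guesses 0 otherwise. Let $h_i$ be the majority guess, with ties resolved as 0. Compute

$$\mathcal R=\{i\in\mathcal X:\ \text{at least }B/4\text{ bags reject }w_i(1-h_i)\}.$$

The analysis also uses the following objects, which the algorithm does not know:

$$\rho_i=\mathbb I\{i\in\mathcal X\}\rho(w_i(y_i)),\qquad\mathcal E=\{i\in\mathcal X:h_i\ne y_i\},\qquad\mathcal F=\{i\in\mathcal E\cap\mathcal R:\rho_i<1/8\}.$$

**Lemma 4.** We have

$$\mathbb E_n[\rho\,(2y-1)\phi]=0,\qquad\mathbb E_n\rho\le2\eta.\tag{4}$$

With probability at least $1-2e^{-\ell}$, also $|\mathcal E\setminus\mathcal R|\le\eta n/4$ and $|\mathcal F|\le e^{-\ell}n$.

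*Proof.* The first $d$ coordinates of the identity in Lemma 3 give the equality in (4). The last coordinate says that $\rho$ has the same total on the correct and incorrect guesses of $g$. The latter total is at most $\eta n$, which gives the inequality.

Call a bag bad if it misses $w_i(y_i)$ for more than $\eta n/32$ instances. By Lemma 3 and Markov's inequality, a bag is bad with probability at most $1/16$. By Hoeffding's inequality, at most $B/8$ bags are bad, except with probability $e^{-B/128}=e^{-\ell}$.

Let $i\in\mathcal E\setminus\mathcal R$. At least $B/2$ bags have $w_i(y_i)^\top\mu\le0$, and fewer than $B/4$ reject $w_i(y_i)$. At least $B/8$ bags that are not bad therefore miss it. Counting these misses gives $|\mathcal E\setminus\mathcal R|\le\eta n/4$.

Finally, $\rho$ does not depend on the realized bags. If $\rho_i<1/8$, Hoeffding's inequality bounds the probability of at least $B/4$ rejections of $w_i(y_i)$ by $e^{-B/32}=e^{-4\ell}$. Hence $\mathbb E|\mathcal F|\le e^{-4\ell}n$, and Markov's inequality completes the proof. ∎

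By (4), flipping a fraction $\rho_i$ of each actual label gives

$$y+\rho\,(1-2y)\in\mathcal U^*.\tag{5}$$

This membership is exact, however large the features are. It leaves room to move every error in $\mathcal R\setminus\mathcal F$ in either direction, and the next section uses that room to absorb the estimation error.

## IV. Feature components and expectation estimates

This section constructs the constraints of a stage. The method uses the residuals

$$x_i=\mathbb I\{i\in\mathcal R\}(y_i-h_i)\phi_i,$$

which are observed at labeled instances. Put $\alpha=8d/\eta$ and $\zeta=\omega^2/\alpha$. The parameter choices ensure that

$$N\ge264\alpha\ell,\qquad\ell\ge\log(32\alpha),\qquad e^{-\ell}\le\eta/8.\tag{6}$$

**Second step of a stage.** Draw three batches $\mathcal J_1,\mathcal J_2,\mathcal J_3$ of $N$ labeled instances each. A subscript $j$ refers to a draw.

1. Start with $z_j=x_j$ for $j\in\mathcal J_1$, and maintain $M=\zeta I+\frac1N\sum_{j\in\mathcal J_1}z_jz_j^\top$. While some $j$ has $z_j^\top M^{-1}z_j>8\alpha$, halve that $z_j$.

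2. Set $\mathcal S=\{i\in\mathcal R:\phi_i^\top M^{-1}\phi_i\le2\alpha\}$.

3. For $j\in\mathcal J_2$, put $z_j=x_j$ if the draw is in $\mathcal S$, and $z_j=0$ otherwise. Set $W=M+\frac1N\sum_{j\in\mathcal J_2}z_jz_j^\top$.

4. For each $j\in\mathcal J_1\cup\mathcal J_2$, define the component
$$\Psi^{(j)}(\Lambda_i,s)=\mathbb I\{i\in\mathcal S\}(s-h_i)\,z_j^\top W^{-1}\phi_i.\tag{7}$$
Let $\widehat\tau^{(j)}$ be its sample mean on $\mathcal J_3$. Let $\lambda^{(j)}=\theta$, where $\theta$ is a rational number between $11\sqrt{\alpha\ell/N}$ and $12\sqrt{\alpha\ell/N}$.

A vector is halved only if $\|z_j\|_2^2>8\omega^2$. The loop therefore ends after $O(N\log(dK/\omega))$ iterations, and all numbers have polynomial bit length.

**Lemma 5.** Suppose that the conclusions of Lemma 4 hold. With conditional probability at least $1-14Ne^{-\ell}$, we have the following.

**(a)** The guesses $h$ make at most $\eta n/2$ errors on $\mathcal X\setminus\mathcal S$.

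**(b)** The actual labels satisfy the constraints for all the components (7).

**(c)** There is $0<\kappa\le C\sqrt{\gamma/\eta}$ with the following property. For every labeling $p$ that satisfies these constraints, there is a labeling $q$ with $|q-y|\preceq\rho$ and

$$\big\|\mathbb E_n[\mathbb I_{\mathcal S}(p-y)\phi]+\kappa\,\mathbb E_n[(q-y)\phi]\big\|_\infty\le C\omega.$$

*Proof.* Put $x_i^\circ=x_i\mathbb I\{i\notin\mathcal F\}$. Except with probability $2Ne^{-\ell}$, no draw of $\mathcal J_1\cup\mathcal J_2$ is in $\mathcal F$, so $x_j=x_j^\circ$ on these batches.

*Reference scalings.* For every $\beta>0$ there are $u_i\in(0,1]$ such that

$$u_i^2=\min\Big\{1,\frac{\beta}{x_i^{\circ\top}\Sigma^{-1}x_i^\circ}\Big\},\qquad\Sigma=\zeta I+\mathbb E_n[u^2x^\circ x^{\circ\top}],$$

where $u_i=1$ if $x_i^\circ=0$. Indeed, the equations define a continuous self-map of $[0,1]^n$, which has a fixed point. Since $\mathbb E_n[u^2x^{\circ\top}\Sigma^{-1}x^\circ]\le d$, at most $dn/\beta$ instances have $u_i<1$.

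Fix solutions $(u^-,\Sigma^-)$ for $\beta=\alpha$ and $(u^+,\Sigma^+)$ for $\beta=32\alpha$, and write $z^\pm=u^\pm x^\circ$. By Lemma 9 in Appendix A, except with probability $(4d+2)e^{-\ell}$, we have

$$\zeta I+\frac1N\sum_{\mathcal J_1}z_j^-z_j^{-\top}\succeq\frac12\Sigma^-,\qquad\zeta I+\frac1N\sum_{\mathcal J_1}z_j^+z_j^{+\top}\preceq2\Sigma^+,\tag{8}$$

$$\frac1N\sum_{\mathcal J_1\cup\mathcal J_2}|\mu^\top z_j^+|\le C\big(\mathbb E_n|\mu^\top x^\circ|+\omega\|\mu\|_1\big)\quad\text{for all }\mu\in\mathbb R^d.\tag{9}$$

*Proof of (a).* Write $z_j=\widehat u_jx_j$ during the loop, starting from $\widehat u_j=1$. We claim that $\widehat u_j\ge u_j^-$ throughout. While this holds, (8) gives $M\succeq\Sigma^-/2$. A vector about to be halved then satisfies

$$8\alpha<\widehat u_j^2x_j^\top M^{-1}x_j\le2\alpha(\widehat u_j/u_j^-)^2.$$

Thus $\widehat u_j>2u_j^-$, and halving preserves the claim.

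In particular, the final matrix satisfies $M\succeq\Sigma^-/2$. Every error in $\mathcal R\setminus\mathcal F$ with $u_i^-=1$ has $x_i^\circ=\pm\phi_i$, and hence belongs to $\mathcal S$. The number of errors outside $\mathcal S$ is at most

$$|\mathcal E\setminus\mathcal R|+|\mathcal F|+dn/\alpha\le\eta n/4+\eta n/8+\eta n/8.$$

*Proof of (b).* Let $Q=\mathbb E_n[\mathbb I_{\mathcal S}xx^\top]$. Condition on $\mathcal J_1$ and apply Lemma 9(a) with $M_0=M$. It gives $Q\preceq2W$, except with probability $2de^{-\ell}$.

Since $W\succeq M$, every $z_j$ satisfies $z_j^\top W^{-1}z_j\le8\alpha$. By Cauchy–Schwarz, the variable $\Psi^{(j)}(\Lambda_i,y_i)$ is bounded in absolute value by $4\alpha$. Its second moment is

$$z_j^\top W^{-1}QW^{-1}z_j\le16\alpha.$$

The batch $\mathcal J_3$ is independent of these components. By Bernstein's inequality, except with probability $4Ne^{-\ell}$, all $2N$ sample means have error at most

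$$\sqrt{32\alpha\ell/N}+16\alpha\ell/(3N)\le\theta.$$

The failure probabilities so far add up to $(6N+6d+2)e^{-\ell}\le14Ne^{-\ell}$.

*Proof of (c).* Let $t$ be the least number with $M\preceq t\Sigma^+$. When the loop ends, $\widehat u_j\le1$ and $\widehat u_j^2x_j^\top(\Sigma^+)^{-1}x_j\le8\alpha t$. Hence

$$\widehat u_j^2\le\max\{1,t/4\}\,(u_j^+)^2.$$

By (8), $M\preceq\max\{2,t/2\}\Sigma^+$, so $t\le2$. It follows that $\widehat u_j\le u_j^+$ on $\mathcal J_1$. It also follows that $u_i^+=1$ on $\mathcal S$, because there $x_i^{\circ\top}(\Sigma^+)^{-1}x_i^\circ\le4\alpha$. Therefore (9) holds with $z_j$ in place of $z_j^+$.

Let $p$ satisfy the constraints, and put $v=\mathbb E_n[\mathbb I_{\mathcal S}(p-y)\phi]$. By (b), $|z_j^\top W^{-1}v|\le2\theta$ for every $j$. The definition of $\mathcal S$ gives $v^\top W^{-1}v\le2\alpha$. Since $W\succeq\zeta I$, we get $\|\zeta W^{-1}v\|_2\le\sqrt2\,\omega$. Now expand $v=WW^{-1}v$ as

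$$v=\zeta W^{-1}v+\frac1N\sum_{\mathcal J_1\cup\mathcal J_2}z_j\,(z_j^\top W^{-1}v).$$

Using (9) and $\theta\le12$, we find an absolute constant $C_1$ such that

$$\mu^\top v\le C_1\theta\,\mathbb E_n|\mu^\top x^\circ|+C_1\omega\|\mu\|_1\quad\text{for all }\mu.$$

The right-hand side is the support function of the compact convex set

$$\big\{C_1\theta\,\mathbb E_n[\xi x^\circ]+e:\ \xi\in[-1,1]^n,\ \|e\|_\infty\le C_1\omega\big\}.$$

Thus $v$ belongs to this set. With the corresponding $\xi$, define

$$r=\frac\rho2+\frac{\xi}{16}\,\mathbb I_{(\mathcal E\cap\mathcal R)\setminus\mathcal F},\qquad q=y+r(1-2y).$$

On $(\mathcal E\cap\mathcal R)\setminus\mathcal F$ we have $\rho_i\ge1/8$ and $x_i^\circ=(2y_i-1)\phi_i$. Elsewhere, $x_i^\circ=0$. Hence $0\preceq r\preceq\rho$, and (4) gives

$$\mathbb E_n[(q-y)\phi]=-\tfrac1{16}\mathbb E_n[\xi x^\circ].$$

Take $\kappa=16C_1\theta$, which is at most $C\sqrt{\gamma/\eta}$ by (3). ∎

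Part (c) replaces the dual norm in the guarantees of [1]. Every expectation error allowed by the constraints can be cancelled, up to $C\omega$, by mixing in a labeling with weight $\kappa$. The bound on this weight does not depend on the values of the features.

## V. The uncertainty set

This section assembles the stages and proves Theorem 1. After stage $a$, set $\mathcal X_{a+1}=\mathcal X_a\setminus\mathcal S_a$ and let $g_{a+1}$ be the guesses $h$ of that stage. The set $\mathcal U$ is defined by the constraints for (7) from all stages, together with

$$\|p-g_a\|_{\mathcal X_a}\le\eta_a,\qquad a=1,\dots,A.\tag{10}$$

Constraint (10) has the form (1), with component $\mathbb I\{i\in\mathcal X_a,\ s\ne g_{a,i}\}$, estimate $0$, and radius $\eta_a$. All components depend on an instance only through $\phi_i$.

We use the following sensitivity result [26, Theorem 10.5]. Let $G$ be an integer matrix with $n$ columns and all subdeterminants at most $D$ in absolute value. If $Gp\preceq f$ and the system $Gq\preceq f'$ is feasible, then it has a solution with $\|p-q\|_\infty\le nD\|f-f'\|_\infty$.

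*Proof of Theorem 1.* The second steps use $3NA\le k/2$ labels. The first steps use

$$\sum_{a<A}2^{16+a}(d+2)\ell\le3N\le k/2.$$

There are $(2N+1)A\le k$ components, and every step takes polynomial time.

By induction, the conclusions of Lemmas 4 and 5 hold at all stages, except with probability $16NAe^{-\ell}\le\delta$. Assume that they hold. Parts (a) and (b) of Lemma 5 then give $y\in\mathcal U$.

Fix $p\in\mathcal U$. Both $p$ and $y$ satisfy (10), so $\|p-y\|_{\mathcal X_a}\le2\eta_a$ for $0\le a\le A$.

We define labelings $p^A,\dots,p^0$, where $p^a=y$ outside $\mathcal X_a$. Start with $p^A=y$. Given $p^{a+1}$, let $\widetilde p^{\,a}$ equal $p$ on $\mathcal S_a$ and $p^{a+1}$ elsewhere. Take $q^a$ and $\kappa_a$ from Lemma 5(c), and set

$$p^a=\frac{\widetilde p^{\,a}+\kappa_aq^a}{1+\kappa_a}.\tag{11}$$

By (4), $\|q^a-y\|_{[n]}\le2\eta_a$. Backward induction then gives

$$\|p^a-y\|_{[n]}\le\max\{2\eta_a+4\eta_{a+1},\,2\eta_a\}=4\eta_a.\tag{12}$$

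By Lemma 5(c), each step (11) increases the error in the expectations by at most $C\omega$. Thus

$$\Big\|\sum_i(p_i^a-y_i)\phi_i\Big\|_\infty\le CnA\omega.$$

The integer system that defines $\mathcal U^*$ has subdeterminants at most $(dK)^d$. By the sensitivity result and the choice of $\omega$, each $p^a$ is within $C/k$ of $\mathcal U^*$ in the infinity norm. Together with (5), this gives, for every group,

$$\|p^a-y\|_{\mathcal I}\le V_{\mathcal I}+C/k,\qquad\|q^a-y\|_{\mathcal I}\le V_{\mathcal I}.\tag{13}$$

The sets $\mathcal S_0,\dots,\mathcal S_{A-1},\mathcal X_A$ partition $[n]$. Moreover,

$$\widetilde p^{\,a}-p^{a+1}=(p-y)\mathbb I_{\mathcal S_a},\qquad\widetilde p^{\,a}-p^a=\kappa_a(p^a-q^a).$$

Subtracting these identities and summing over $a$ yields

$$p-p^0=(p-y)\mathbb I_{\mathcal X_A}+\sum_{a<A}\kappa_a(p^a-q^a).$$

By (12) and (13),

$$\|p-p^0\|_{\mathcal I}\le2\eta_A+C\sum_{a<A}\sqrt{\frac\gamma{\eta_a}}\ \min\Big\{\eta_a,\ V_{\mathcal I}+\frac1k\Big\}.$$

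The terms decrease geometrically on both sides of $\eta_a=V_{\mathcal I}+1/k$, so the sum is at most $C\sqrt{\gamma(V_{\mathcal I}+1/k)}$. Finally, take $q\in\mathcal U^*$ within $C/k$ of $p^0$. Since $\eta_A\le C\gamma$ and $1/k\le C\gamma$, this $q$ satisfies (b) for all groups. ∎

Later stages have larger mixing weights, but they act on instances with fewer errors. This balance produces the square-root rate.

## VI. Optimality and width of the intervals

This section shows that neither the learned features nor the number of labels can be avoided. It then bounds the ambiguity for independent LFs.

### A. Lower bounds

**Theorem 6.** For every even $n$, there is a dataset with one probabilistic LF and its Brier feature $\Phi$ for which the following holds. Consider any method that chooses a region from $k$ sampled labels and returns all labelings whose expectation of $\Phi$ lies in that region. Suppose it has coverage $1-\delta$ for every vector of actual labels. Then, for some actual labels and a group of size $n/2$, the optimal interval is $\{1\}$, but the method returns $[0,1]$ with probability at least $1-2\delta-k/n$.

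*Proof.* Let the LF assign label 1 probability $1$ on the first half of the dataset and probability $1/2+1/n$ on the second half. Then $\phi_i=-1$ on the first half and $\phi_i=-2/n$ on the second. If all labels $y_i$ equal 1, then $\mathcal U^*=\{y\}$.

Let $y'$ flip one label in the first half, and let $y''$ flip all labels in the second half. These two labelings have the same expectation. Under $y'$, the returned set therefore contains $y''$ with probability at least $1-\delta$.

The samples under $y$ and $y'$ differ with probability at most $k/n$. Under $y$, the set thus contains both $y$ and $y''$ with probability at least $1-2\delta-k/n$. The second half is the required group. ∎

On the same dataset, Corollary 2 gives an interval of width $O(\log k\,\log(k/\delta)/k)$.

**Theorem 7.** Let $d\le k$ and let $\beta\in[d/k,1]$ be rational. There is a dataset with $d$ LFs and their error features on which no method using $k$ sampled labels achieves the following for every vector of actual labels: with probability at least $3/4$, relation (2) holds with $\varepsilon_{\mathcal I}=\sqrt{d\beta/k}/512$ for all groups of size at most $\beta n$.

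*Proof.* See Appendix B. ∎

These groups have $V_{\mathcal I}\le\beta$, so Theorem 1 matches the lower bound up to logarithmic factors. In particular, for constant $\delta$, the number of labels needed to make $\varepsilon_{\mathcal I}\le\varepsilon$ for all groups is $\widetilde\Theta(d/\varepsilon^2)$, with or without a limit on computation.

### B. Conditionally independent LFs

The intervals remain valid under any dependence between LFs. The next result bounds what this protection costs when the LFs are in fact independent given the label.

**Theorem 8.** Let the pairs $(\Lambda_i,y_i)$ be i.i.d., with both labels having positive probability. Suppose that the LFs have finitely many outputs and are independent given the label. Suppose also that, for each LF $L^j$, the values

$$\log\frac{\mathbb P\{L^j=l\mid y=1\}}{\mathbb P\{L^j=l\mid y=0\}}$$

lie in an interval of length $\Gamma$. Let $\Phi$ contain the components $\mathbb I\{y=1\}$ and $\mathbb I\{L^j=l,\ y=1\}$, and let $e^*$ be the Bayes error. Then

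$$\mathbb E\,V_{[n]}\le(11+3\Gamma)\,e^*.$$

For all sufficiently large $\Gamma$, there are such models with $\lim_{n\to\infty}\mathbb E\,V_{[n]}\ge c\,(\Gamma/\log^2\Gamma)\,e^*$.

*Proof.* See Appendix C. ∎

On the event of Theorem 1, every group satisfies

$$\frac{|\mathcal I|}{n}\big(\overline p_{\mathcal I}-\underline p_{\mathcal I}\big)\le C\,(V_{[n]}+\gamma).$$

For bounded $\Gamma$, the first term is in expectation of the order of the Bayes error, whatever the number of LFs and the class proportions. The second claim of Theorem 8 shows that some bound on $\Gamma$ is necessary for this conclusion.

## VII. Conclusion

For binary labels, the optimal uncertainty set of [1] can be approached in polynomial time with a number of labels that is optimal up to logarithmic factors. The guarantee holds for arbitrary LFs and for all groups at once, and it involves no condition number. It carries over to minimax predictions. The key step is to learn the feature mapping, since no confidence region for the original expectations gives such a guarantee.

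**Limitations and future work:** Theorem 1 is proved only for two classes. With $T$ classes it can be applied to each class against the rest, with failure probability $\delta/T$ each, but the benchmark is then the one-versus-rest uncertainty set. Matching the joint multiclass set in polynomial time remains open. The comparison with $\mathcal U^*$ is one-sided, so the intervals may be narrower than the optimal intervals of [1] and do not estimate their endpoints. The constants are large, and the method has not been evaluated experimentally.

## Appendix A. Concentration lemma

**Lemma 9.** Let $\alpha\ge d$, $N\ge264\alpha\ell$, and $\ell\ge\log(32\alpha)$. Let $z_1,\dots,z_N$ be independent copies of a finitely supported vector $z\in\mathbb R^d$. Let $M_0$ be positive definite, put $\Sigma=M_0+\mathbb E zz^\top$, and suppose that $z^\top\Sigma^{-1}z\le32\alpha$ always.

**(a)** Except with probability $2de^{-\ell}$,
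$$\Sigma/2\preceq M_0+\frac1N\sum_jz_jz_j^\top\preceq2\Sigma.$$

**(b)** If $M_0=(\omega^2/\alpha)I$, then, except with probability $e^{-\ell}$,
$$\frac1N\sum_j|\mu^\top z_j|\le C\big(\mathbb E|\mu^\top z|+\omega\|\mu\|_1\big)\quad\text{for all }\mu.$$

*Proof.* We use the matrix Chernoff inequality [27, Theorem 1.1]. An average of $N$ independent matrices, each with mean $I$ and between $0$ and $sI$, lies between $I/2$ and $2I$ except with probability $2de^{-N/(8s)}$. Applying it to $\Sigma^{-1/2}(M_0+z_jz_j^\top)\Sigma^{-1/2}$ with $s=33\alpha$ proves (a).

For (b), put $\beta=32\alpha$. Let $\nu$ be the law of $z$ plus an atom of mass $1/\alpha$ at $\omega$ times each coordinate vector. Then $\nu$ has total mass at most 2, $\int uu^\top d\nu=\Sigma$, and $u^\top\Sigma^{-1}u\le\beta$ on its support.

For $f_\mu(u)=\mu^\top u$, with norms taken under $\nu$,

$$\|f_\mu\|_\infty^2\le\beta\|f_\mu\|_2^2\le\beta\|f_\mu\|_\infty\|f_\mu\|_1.$$

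Thus $\|f_\mu\|_\infty\le\beta\|f_\mu\|_1$. If $\ell'$ is the exponent conjugate to $\ell$, then $\|f_\mu\|_{\ell'}\le\beta^{1/\ell}\|f_\mu\|_1\le e\|f_\mu\|_1$.

For any $v$, we have $\mu^\top v=\int f_\mu(u)\,u^\top\Sigma^{-1}v\,d\nu$. Hölder's inequality gives

$$\sup_{\|f_\mu\|_1\le1}|\mu^\top v|\le e\Big(\int|u^\top\Sigma^{-1}v|^\ell\,d\nu\Big)^{1/\ell}.\tag{14}$$

Define

$$Y=\sup_{\|f_\mu\|_1\le1}\Big|\frac1N\sum_j|\mu^\top z_j|-\mathbb E|\mu^\top z|\Big|,\qquad v=\frac1N\sum_j\sigma_jz_j,$$

where the $\sigma_j$ are independent uniform signs. Symmetrization and contraction [28, Lemma 6.3 and Theorem 4.12] each cost a factor 2 in the $L^\ell$ norm. Together with (14), they give

$$\mathbb EY^\ell\le4^\ell\,\mathbb E\sup_{\|f_\mu\|_1\le1}|\mu^\top v|^\ell\le(4e)^\ell\int\mathbb E|u^\top\Sigma^{-1}v|^\ell\,d\nu.$$

For fixed $u$, the variable $u^\top\Sigma^{-1}v$ averages $N$ independent centered terms. Each has absolute value and variance at most $\beta$. Integrating Bernstein's inequality bounds its $L^\ell$ norm by $C(\sqrt{\beta\ell/N}+\beta\ell/N)\le C$.

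Hence $\mathbb EY^\ell\le C^\ell$, and Markov's inequality gives $Y\le eC$ except with probability $e^{-\ell}$. Since $\|f_\mu\|_1=\mathbb E|\mu^\top z|+(\omega/\alpha)\|\mu\|_1$, part (b) follows. ∎

## Appendix B. Proof of Theorem 7

Choose a rational $\Delta$ between $\frac1{32}\sqrt{d/(\beta k)}$ and $\frac1{16}\sqrt{d/(\beta k)}$. Take $n$ large and such that the sizes below are integers.

Form $d$ disjoint blocks of $\beta n/d$ instances. The $j$-th LF guesses 1 on block $j$ and abstains elsewhere. The optimal interval of any union of blocks is then a single point.

Draw $\sigma$ uniformly from $\{-1,1\}^d$. In block $j$, give label 1 to a uniformly random subset of proportion $1/2+\sigma_j\Delta$. All other labels are 0.

Suppose that a method has the stated property, and note that $\varepsilon=\sqrt{d\beta/k}/512\le\Delta\beta/16$. Let $\widehat\sigma$ be a sign vector compatible with its intervals for all unions of blocks, if one exists, and arbitrary otherwise.

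When the method succeeds, $\sigma$ is compatible too. If $s$ blocks have $\widehat\sigma_j>\sigma_j$, the interval for their union gives $2\Delta\beta s/d\le2\varepsilon$, so $s\le d/16$. The same holds for the blocks with $\widehat\sigma_j<\sigma_j$. The expected number of wrong signs is therefore at most $d/8+d/4=3d/8$.

As $n\to\infty$, the law of the sample given $\sigma$ is at vanishing total variation distance from the law in which each draw receives an independent label. Under the latter, changing one sign gives Kullback–Leibler divergence at most $16k\beta\Delta^2/d\le1/16$. By Pinsker's inequality, for large $n$, neighboring sign vectors give samples at total variation distance at most $1/5$.

As in Assouad's lemma [29], each sign is then estimated wrongly with probability at least $2/5$. Since $2/5>3/8$, this is a contradiction. ∎

## Appendix C. Proof of Theorem 8

*Upper bound.* Let $Z$ be the posterior log-odds of label 1. Every affine function $f$ of $Z$ is linear in $\phi$. For $q\in\mathcal U^*$ and $r=|q-y|$, we thus have $\mathbb E_n[r(2y-1)f]=0$. Consequently, $\mathbb E_nr=\mathbb E_n[r(1-(2y-1)f)]$, and

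$$\mathbb E\,V_{[n]}\le\mathbb E\,(1-(2y-1)f)_+.\tag{15}$$

If a class has probability at most $4e^*$, one of the constants $f=\pm1$ gives the bound $8e^*$. Assume otherwise.

Let $G(t)=\mathbb P\{y=0,Z>t\}$. Then $G(0)\le e^*$. Since $\mathbb P\{y=0,\Lambda\}=e^{-Z}\mathbb P\{y=1,\Lambda\}$, also $G(-1)\le e\cdot e^*$. Hence

$$s_0=\sup\{s:G(-s)\le4e^*\}$$

lies in $[1,\infty)$, and $\mathbb P\{y=0,\ -s_0\le Z\le0\}\ge3e^*$.

Fix $t\ge0$. Take two independent output vectors from class 0, with log-odds $Z>t+s_0+\Gamma$ and $Z'\in[-s_0,0]$. Add the differences of their log-likelihood ratios one LF at a time, and stop when the sum first exceeds $s_0$. At that point it is at most $s_0+\Gamma$. Swap the outputs read so far.The resulting vectors have log-odds greater than $t$ and greater than $0$, respectively. By independence, the swap preserves probability. It is injective, because the stopping index is the first one at which the new partial sum falls below $-s_0$. Therefore

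$$G(t+s_0+\Gamma)\cdot3e^*\le G(t)\,G(0)\le G(t)\,e^*.$$

Summing the resulting geometric series gives

$$\mathbb E\big[\mathbb I\{y=0\}(Z+s_0)_+\big]=\int_{-s_0}^\infty G(t)\,dt\le4s_0e^*+\tfrac32(s_0+\Gamma)e^*\le\tfrac12(11+3\Gamma)s_0e^*.$$

By symmetry, there is $s_1\ge1$ with $\mathbb E[\mathbb I\{y=1\}(s_1-Z)_+]\le\frac12(11+3\Gamma)s_1e^*$. Substituting $f=(2Z+s_0-s_1)/(s_0+s_1)$ in (15) proves the upper bound.

*Lower bound.* Let $m\ge3$ and $t=(\log m)/m$. Given label 1, let $L^0,\dots,L^m$ be independent Bernoulli variables with mean $t$. Choose their distributions given label 0, and the probability $\pi$ of label 1, so that

$$Z=s+w\sum_{j=1}^mL^j-w_0L^0,$$

where

$$s=m\log(1-t),\qquad w=\log m-s,\qquad w_0=mw+m\log(1/t).$$

The log-likelihood ratios have range at most $w_0\le4m\log m$. If $L^0=0$ and some other output is 1, then $Z\ge\log m$. Hence

$$e^*=\pi\,\mathbb E\big[\min\{1,e^{-Z}\}\mid y=1\big]\le\pi\Big(t+(1-t)^m+\frac1m\Big)\le\pi\,\frac{\log m+2}{m}.$$

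Label 0 has mass $\pi(1-t)$ on the all-zero output and mass at least $\pi t$ on the all-one output. Relabel masses $\pi(1-t)$ and $\pi t$ of these two outputs as 1, and relabel all of the original class 1 as 0. This preserves every expectation of $\Phi$ and changes a mass $2\pi$ of labels.

The quantity $V_{[n]}$ is the value of a fixed linear program whose right-hand side consists of the frequencies of the pairs $(\Lambda,y)$. It is therefore continuous in these frequencies, and

$$\lim_{n\to\infty}\mathbb E\,V_{[n]}\ge2\pi\ge\frac{2m}{\log m+2}\,e^*.$$

Take the largest $m$ with $4m\log m\le\Gamma$. ∎
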